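# Beating $1-1/e$ in Probing-Augmented User-Centric Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In Probing-augmented User-Centric Selection (PUCS), a decision maker pays to inspect some of $M$ arms and then assigns $K$ plays to the arms, inspected or not. Xu et al. introduced the problem and proved an approximation ratio of $(e-1)/(2e-1)\approx0.387$. For known distributions we give a polynomial-time $(2/3-\varepsilon)$-approximation for every fixed $\varepsilon>0$, which also passes $1-1/e$. We show that ratios above $1-1/(6e)\approx0.939$ are NP-hard. For unknown distributions we compete with the same $2/3-\varepsilon$ fraction of the optimum with regret $\widetilde O(K\sqrt{MT})$. Without a limit on computation, this bound holds against the optimum itself and is tight up to a logarithmic factor.

## 1 Introduction

User-centric selection is a multi-play bandit problem in which several plays may share an arm and each arm has a random capacity. In ridesharing, for example, the plays are drivers, the arms are pickup locations, and the capacities are numbers of waiting passengers. The PUCS framework of Xu, Chen, Li, Bian, Dall'Anese and Zheng [1] lets the platform inspect some locations before dispatching, at the price of a fraction of the reward.

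The difficulty is that an arm remains usable when it is not probed. As a result, the value of a probing set is not submodular (Section 3.3). The algorithm of [1] bounds the probed and unprobed contributions separately and keeps the better one. This gives the ratio $(e-1)/(2e-1)$, which is also the benchmark in its regret bound.

We optimize both contributions in one linear program. The obvious program can lose a factor $1-1/e$, so we strengthen it with a constraint adapted from stochastic matching. Rounding the probing decisions then creates further collisions between arms. Our main idea is to pay for these with *blind copies*: an arm that often wants a play when probed can earn part of that reward without being probed.

**Contributions.**

- For the offline setting, we raise the ratio to $2/3-\varepsilon$ for every overhead function (Theorem 1).
- We show that there is no polynomial-time approximation scheme unless P = NP (Theorem 2).
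- For the online setting, we turn any offline $\rho$-approximation into a learner with $\rho$-regret $\widetilde O(K\sqrt{MT})$ (Theorem 3). We prove a lower bound of $\Omega(K\sqrt{MT})$ for $\rho=1$ (Theorem 4).

## 2 Related Work

We know of no improvement on the ratio of [1] for PUCS. Stronger guarantees are known for related problems in which a single item is chosen, such as Pandora's problem with nonobligatory inspection [2] and non-adaptive probing for a maximum [3].

Our offline tools come largely from online stochastic matching. Constraint (2) below is derived from the necessary condition in Border's theorem [4]. It is a version of the $1-\ln2$ constraint of Jaillet and Lu [5] and of the converse Jensen inequality of Huang and Shu [6]. Tang, Wu and Wu [7] use conditional matching probabilities as independent fractional requests and truncate their sum at one. Chen, Huang and Sun [8] round requests to half-integers and analyze each weight level separately. We use all of these ideas. In those papers the distribution of the graph is given, whereas our program chooses it. Lemmas 4–7 deal with the resulting loss.

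Learning with stochastically dominant estimates is due to Chen et al. [9] and was extended to monotone stochastic problems by Agarwal et al. [10]. Liu et al. [11] obtained regret $\widetilde O(\sqrt{nT})$ for Pandora's box with $n$ variables. Zhuo and Nagarajan [12] obtained this rate for strongly monotone problems; see also Hu and Ghuge [13]. PUCS has $n=M(K+1)$ variables and rewards up to $K$, so that rate would read $\widetilde O(K^{3/2}\sqrt{MT})$. We follow the same optimistic approach and save a factor $\sqrt K$ through the matching structure. We also handle a service order that depends on the unknown means.

## 3 The PUCS Framework

We use the model of [1].

### 3.1 Arm, Play, and Resource Model

In each round, arm $m\in[M]$ has an integer number $D_m\ge1$ of resource units. Play $k\in[K]$ earns $X_{m,k}\ge0$, with mean $\mu_{m,k}$, if it is *served*, that is, receives a unit of arm $m$. All these variables are independent and are drawn afresh in each round. Replacing $D_m$ by $\min\{D_m,K\}$ changes nothing, so we assume $D_m\le K$. Write $X_m=(X_{m,k})_k$ and $\omega_m=(D_m,X_m)$.

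### 3.2 Probing Model

The decision maker chooses $S\subseteq[M]$ with $|S|\le I$, observes $\omega_m$ for $m\in S$, and sends each play to at most one arm. A probed arm serves up to $D_m$ of its plays in decreasing order of $X_{m,k}$. An unprobed arm does so in decreasing order of $\mu_{m,k}$. The total earned is multiplied by $1-\alpha(|S|)$, where $\alpha$ is nondecreasing, $\alpha(0)=0$ and $\alpha(I)=1$.

### 3.3 Objective and Regret

Let $f(S)$ be the expected total, before overhead, of the best assignment after probing $S$. Put $R(S)=(1-\alpha(|S|))f(S)$, and let $S^*$ maximize $R$.

The function $f$ need not be submodular. Take $M=K=2$ and $D_m=1$. Let $X_{1,1},X_{2,2}$ be fair bits and $X_{1,2}=X_{2,1}=3/4$. Then $f(\emptyset)=f(\{1\})=f(\{2\})=3/2$, while $f(\{1,2\})=13/8$.

If $Y_t$ is a learner's reward in round $t$ after overhead, its $\rho$-regret is
$$\mathcal R(\rho,T)=\rho\,T R(S^*)-\mathbb E\sum_{t=1}^TY_t .$$
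The definition in [1] has $R(S_t)$ in place of $Y_t$. Since $\mathbb EY_t\le\mathbb ER(S_t)$, our upper bounds also apply to the expectation of that regret.

## 4 The Offline Setting

Here the distributions are given as finite lists of rational values and probabilities.

### 4.1 Offline LP Probing

Give each arm $m$ the *slots* $(m,1),\dots,(m,K)$. The edge from play $k$ to slot $(m,j)$ has weight
$$X_{m,k}\mathbf 1\{D_m\ge j\}\ \text{ if }m\in S,\qquad \bar w_{m,k,j}:=\mu_{m,k}\,\mathbb P[D_m\ge j]\ \text{ if }m\notin S.$$
Then $f(S)$ is the expected weight of a maximum-weight matching (Observation 1 in the appendix). A *request* of an arm is a nonnegative play-by-slot matrix whose row and column sums are at most one.

Call an instance *explicit* if each vector $X_m$ is given by a list of its possible values and their probabilities. Its coordinates may then be correlated, but $X_1,\dots,X_M,D_1,\dots,D_M$ must be independent. Lemma 2 reduces the problem to explicit instances of polynomial size.

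Each arm has a probed mode $\mathsf p$ and an unprobed mode $\mathsf u$. A *plan* for an explicit instance specifies the following for every arm $m$:

- mode probabilities $\pi_m^{\mathsf p}=y_m\in[0,1]$ and $\pi_m^{\mathsf u}=1-y_m$;
- functions $z^{\mathsf p}_{m,k}(\omega_m)\in[0,1]$ with $\sum_kz^{\mathsf p}_{m,k}\le D_m$;
- a fixed request $b_m$, with row sums $z^{\mathsf u}_{m,k}=\sum_jb_{m,k,j}$;
- numbers $\theta^s_{m,k}\in[1,2]$ for each mode $s$ and play $k$.

Put $\ell(\theta)=\theta-1-\ln\theta$ and $H^s_{m,k}=\mathbb E(2z^s_{m,k}-\theta^s_{m,k})^++\ell(\theta^s_{m,k})$. For every play $k$, a plan must satisfy
$$\sum_{m,s}\pi^s_m\,\mathbb Ez^s_{m,k}\le1,\tag{1}$$
$$\sum_{m,s}\pi^s_m\,H^s_{m,k}\le0.308.\tag{2}$$
Its value is
$$V=\sum_m\Big(y_m\sum_k\mathbb E[X_{m,k}z^{\mathsf p}_{m,k}]+(1-y_m)\sum_{k,j}\bar w_{m,k,j}b_{m,k,j}\Big).$$

Constraint (1) alone is too weak. With one play and $M$ probed Bernoulli$(1/M)$ arms it allows $V=1$, whereas $f([M])\to1-1/e$.

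**Algorithm 1 (Offline LP Probing), with parameter $\varepsilon\in(0,1/2)$.**

1. Build the explicit instance of Lemma 2 with $\xi=\varepsilon/12$.
2. Make every set of size at most $\min\{I,\varepsilon^{-2}\}$ a candidate.
3. For each integer $i$ with $\varepsilon^{-2}<i\le\min\{I,M\}$:
   - compute the plan of Lemma 3;
   - select each arm $m$ independently with probability $y_m$;
   - if more than $i$ arms are selected, keep a uniformly random $i$ of them;
   - make the resulting set $S_i$ a candidate.
4. Estimate $R$ on all candidates by Lemma 2 and return the best one, $S^{\rm pr}$.

The analysis rests on the following lemmas, which are proved in the appendix. Lemma 1 holds for both original and explicit instances.

**Lemma 1.** The function $f$ is nondecreasing. If $S'$ is a uniformly random $i$-subset of a nonempty set $S$, then $\mathbb Ef(S')\ge\frac{i}{|S|}f(S)$.

**Lemma 2.** In time polynomial in the input size and $1/\xi$, one can sample an explicit instance whose objective $\hat f$ satisfies $\max_S|\hat f(S)-f(S)|\le\xi f(\emptyset)$ with probability at least $1-\xi$. The values of $f$ on a given list of sets can be estimated simultaneously with the same accuracy and probability, in time also polynomial in the length of the list.

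**Lemma 3.** Given an explicit instance and an integer $i$, one can compute in polynomial time a plan with $\sum_my_m\le i$ and $V\ge\max_{|S|\le i}f(S)$.

For a weight level $\tau\ge0$, define
$$a^{\mathsf p}_{m,k}(\tau)=\mathbb E\big[z^{\mathsf p}_{m,k}\mathbf 1\{X_{m,k}>\tau\}\big],\qquad a^{\mathsf u}_{m,k}(\tau)=\sum_jb_{m,k,j}\mathbf 1\{\bar w_{m,k,j}>\tau\}.$$

**Lemma 4 (blind copies).** For every plan, arm $m$ and mode $s$, there is a fixed request $c$ with $\sum_jc_{k,j}\le\mathbb Ez^s_{m,k}$ for all $k$ and
$$\sum_{k,j}\bar w_{m,k,j}c_{k,j}\ge\sum_k\int_0^\infty a^s_{m,k}(\tau)^2\,d\tau .$$

**Lemma 5.** Let $Z_1,\dots,Z_M\in[0,1]$ be independent, with $x_m=\mathbb EZ_m$ and $h_m=\mathbb E(2Z_m-1)^+$. Then
$$\mathbb E\Big(1-\sum_mZ_m\Big)^+\le\frac43\exp\Big(-\frac14-\frac14\sum_m\big[5x_m-(h_m-2x_m^2)^+\big]\Big).$$

Let $\gamma(\pi)=\frac58\pi(0.36-\pi)^+$. In the analysis, a mode of probability $\pi$ is supplemented by its blind copy with probability $\gamma(\pi)$, at the expense of the other mode.

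**Lemma 6.** Let $\pi\in[0,1]$ and $\pi'=\pi-\gamma(1-\pi)$. Let $Z\in[0,1]$ be random, with $a=\mathbb EZ$ and $h=\mathbb E(2Z-1)^+$. Suppose $H\ge\mathbb E(2Z-\theta)^++\ell(\theta)$ for some $\theta\in[1,2]$. Then $\pi'\ge0.975\pi$ and
$$\pi'\big[5a-(h-2\pi'a^2)^+\big]\ge4.854\,\pi a-\pi H-\tfrac{16}5\gamma(\pi)a^2 .$$

The quadratic loss in Lemma 6 is repaid by the quadratic gain in Lemma 4. This yields the rounding guarantee.

**Lemma 7.** For every plan, if $S$ contains each arm $m$ independently with probability $y_m$, then $\mathbb Ef(S)\ge\frac23V$.

**Theorem 1.** Algorithm 1 returns a set with $\mathbb E\,R(S^{\rm pr})\ge(\frac23-\varepsilon)R(S^*)$.

*Proof.* Let $i=|S^*|$. If $i\le\varepsilon^{-2}$, then $S^*$ is a candidate.

Otherwise, condition on step 1 being accurate, and put $\hat f_i=\max_{|S|\le i}\hat f(S)$. Let $S$ be the set selected in step 3 before trimming. Lemmas 3 and 7 give $\mathbb E\hat f(S)\ge\frac23\hat f_i$.

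If $|S|>i$, Lemma 1 gives $\hat f(S)\le\frac{|S|}i\hat f_i$. It also bounds the expected loss from trimming by
$$\Big(1-\frac i{|S|}\Big)\hat f(S)\le\frac{|S|-i}{i}\,\hat f_i .$$
The mean and variance of $|S|$ are at most $i$, so $\mathbb E(|S|-i)^+\le\frac12\sqrt i$. Hence $\mathbb E\hat f(S_i)\ge(\frac23-\frac\varepsilon2)\hat f_i$. Since $\alpha(|S_i|)\le\alpha(i)$ and $f(\emptyset)\le R(S^*)$,
$$\mathbb ER(S_i)\ge\Big(\frac23-\frac\varepsilon2-2\xi\Big)R(S^*).$$

In either case, estimation errors in step 4 lose at most $2\xi R(S^*)$. The two failure events of Lemma 2 lose at most another $2\xi R(S^*)$. As $6\xi=\varepsilon/2$, the theorem follows. ∎

The next result, also proved in the appendix, limits further improvement.

**Theorem 2.** For every $\varepsilon>0$, it is NP-hard to approximate $R(S^*)$ within a factor $1-\frac1{6e}+\varepsilon$.

### 4.2 Time Complexity Analysis

Algorithm 1 solves at most $M$ linear programs of polynomial size and evaluates $M^{O(1/\varepsilon^2)}$ candidates. Its running time is $M^{O(1/\varepsilon^2)}$ times a polynomial in the input size and $1/\varepsilon$. It needs no value oracle and no bound on the rewards. The ratio exceeds $1-1/e$ for $\varepsilon\le0.034$. The exponent is then large, and we do not claim that the algorithm is practical.

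## 5 The Online Setting

Now the distributions are unknown, and rewards lie in $[0,1]$ with arbitrary support. As in [1], a played arm reveals $D_m$ and the rewards of the plays it serves. The learner does not control the service order at an unprobed arm, so it may assign a play without ever seeing its reward.

### 5.1 Parameters

Let $X^+_{m,k}=\lceil TX_{m,k}\rceil/T$. Define the tails $G_{m,k}(x)=\mathbb P[X^+_{m,k}>x]$ for $x\in[0,1)$, and $G_m(j)=\mathbb P[D_m\ge j]$ for $j\in[K]$.

Let $v$ denote either a pair $(m,k)$ or an arm $m$. Let $n_v$ count the past observations of that variable, and let $\hat G_v$ be its empirical tail, taken to be zero if $n_v=0$. Set
$$\Lambda=\ln(4MKT^3),\qquad r_v=\frac{\Lambda}{\max\{1,n_v\}},\qquad U_v=\min\Big\{1,\ \hat G_v+\sqrt{2\hat G_vr_v}+4r_v\Big\},$$
with $U_v$ rounded up to a multiple of $1/T$. Each $U_v$ is nonincreasing, and $U_m(1)=1$. The learner also keeps a *cap* $u_{m,k}$ on each mean, initially equal to $1$.

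### 5.2 Optimistic Probing and Assignment

Let $\mathcal A$ be an offline algorithm with expected approximation ratio $\rho$.

**Algorithm 2.** In each round $t$:

1. **Estimates.** Set $u_{m,k}\leftarrow\min\{u_{m,k},\int_0^1U_{m,k}\}$. Form an optimistic instance with resource tails $U_m$ and reward tails $\min\{U_{m,k},q_{m,k}\}$, where the constant $q_{m,k}$ makes the mean equal to $u_{m,k}$.
2. **Probing phase.** Run $\mathcal A$ on this instance and probe its output $S_t$.
3. **Assignment phase.** Assign plays by a maximum-weight matching. Use the observed weights on $S_t$ and the weights $u_{m,k}U_m(j)$ elsewhere.
4. **Update.** Record all observations. Whenever an unprobed arm $m$ serves $k$ and turns away $k'$, set $u_{m,k'}\leftarrow\min\{u_{m,k'},u_{m,k}\}$.

The last step uses the fact that such a refusal reveals $\mu_{m,k'}\le\mu_{m,k}$.

### 5.3 Theoretical Analysis

**Theorem 3.** Algorithm 2 has $\mathcal R(\rho,T)=O\big(K\sqrt{MT}\,\ln(2MKT)\big)$, with an absolute implied constant. In particular, this holds for $\rho=\frac23-\varepsilon$ in polynomial time for fixed $\varepsilon$, and for $\rho=1$ with exhaustive search.

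**Comparison with the earlier bound.** Theorem 2 of [1] has $\rho=(e-1)/(2e-1)$ and a leading term of worst-case order $D_{\max}KM\sqrt T$, where $D_{\max}$ is the largest capacity. Theorem 3 raises the benchmark and, up to logarithms, removes a factor $D_{\max}\sqrt M$.

**Lower bound.** For $\rho=1$, the worst-case dependence on $K$, $M$ and $T$ is optimal up to the logarithm.

**Theorem 4.** For $T\ge M\ge2$, every learner has $\mathcal R(1,T)\ge K\sqrt{MT}/32$ on some instance.

## 6 Conclusion

The best polynomial-time ratio for PUCS is at least $2/3-\varepsilon$, and exceeding $1-1/(6e)$ is NP-hard. We have not closed this gap. By Theorem 3, any further offline improvement carries over to unknown distributions with regret $\widetilde O(K\sqrt{MT})$.

# Appendix: Supplementary Material

**Overview.** Section A describes optimal assignments. Section B proves Lemmas 1–7 and Theorem 2. Section C proves Theorems 3 and 4.

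## A Optimal Assignment with or without Probing

The following matching formulation is essentially that of [1].

**Observation 1.** Given the observations on $S$, the best expected total is the maximum weight $W$ of a matching between plays and slots. No fractional matching has larger weight.

*Proof.* Fix the plays sent to arm $m$. Each edge weight is a factor depending on the play times a factor that is nonincreasing in $j$. By the rearrangement inequality, the best matching places these plays in slots $1,2,\dots$ in their service order. The $j$th play is served exactly when $D_m\ge j$, so this matching's weight is the arm's expected total given the observations. The last claim is the integrality of the bipartite matching polytope. ∎

## B Proofs for the Offline Case

### Proof of Lemma 1

The value $W$ is convex in the weights, and an arm's unprobed weights are the means of its probed weights. Independence of the arms and Jensen's inequality give monotonicity.

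For the second claim, probe $S'$, simulate the observations on $S\setminus S'$ by independent samples, and use the optimal assignment rule for $S$. Every arm outside $S\setminus S'$ keeps its expected contribution to $f(S)$, and the other arms contribute nonnegatively. Each arm lies outside $S\setminus S'$ with probability at least $i/|S|$. ∎

### Proof of Lemma 2

The case of zero rewards is trivial. Otherwise scale so that $\max\mu_{m,k}=1$. Then $f(\emptyset)\ge1$, because $D_m\ge1$. Put $n=MK$ and $B=6n^2/\xi$. Split each reward into $X^{\rm lo}=X\mathbf 1\{X\le B\}$ and $X^{\rm hi}=X-X^{\rm lo}$.

Let $W^{\rm lo}$ be the matching value when probed rewards are replaced by their low parts and unprobed weights are unchanged. Set
$$\widetilde W=W^{\rm lo}+\sum_{m\in S,\,k}X^{\rm hi}_{m,k}.$$
Then $W\le\widetilde W$, with equality if no probed reward exceeds $B$.

For a pair $v=(m,k)$, let $V_v=X_v$ if $m\in S$ and $V_v=\mu_v$ otherwise. We have $\widetilde W\le\sum_vV_v$ and $W\ge\max_vV_v$. Therefore
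$$\widetilde W-W\le\sum_vV_v\,\mathbf 1\{\text{some probed reward other than }X_v\text{ exceeds }B\}.$$
Independence and Markov's inequality give $0\le\mathbb E\widetilde W-f(S)\le n^2/B$.

Now replace each reward $X$ by a variable that equals $2B$ with probability $\mathbb EX^{\rm hi}/(2B)$, decided by an independent coin, and equals $X^{\rm lo}$ otherwise. This preserves $\mathbb EX^{\rm hi}$. It lowers the mean by at most $1/(2B)$, and changes the low part by at most $1/(2B)$ in $L^1$. Thus $\mathbb E\widetilde W$ changes by at most $n/(2B)$. The preceding bound applies to both instances, so $f(S)$ changes by at most $2n^2/B=\xi/3$.

All rewards are now at most $2B$. Replace the law of each $X_m$ by the empirical law of $N$ independent samples, and keep $D_m$ independent with its true law.

If the unprobed weights are held fixed, the resulting estimate of the bounded instance's $f(S)$ is unbiased. Changing one of the $MN$ samples changes it by at most $2BK/N$. By McDiarmid's inequality, an error above $\xi/3$ has probability at most $2\exp(-\xi^2N/(18MB^2K^2))$. A polynomial $N$ therefore suffices for a union bound over all $2^M$ sets.

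By Hoeffding's inequality, a polynomial $N$ also puts all empirical means within $\xi/(3K)$ of their expectations with the required probability. Updating the unprobed weights then costs at most $\xi/3$. Finally, values on a list of sets are estimated by averaging $W\le2BK$ over fresh samples of the bounded instance. ∎

### Proof of Lemma 3

Fix $S$ with $|S|\le i$, and fix a rule that chooses an optimal matching without zero-weight edges. Set $y=\mathbf 1_S$. For $m\in S$, let $z^{\mathsf p}_{m,k}$ be the probability that $k$ is matched to arm $m$, conditional on $\omega_m$. For $m\notin S$, let $b_{m,k,j}$ be the probability that $k$ is matched to $(m,j)$. Modes of probability zero request nothing. Then $V=f(S)$, and only (2) needs proof.

Fix $k$, and write $z_m$ for the variable $z^s_{m,k}$ of the active mode. Let $\theta_m$ be the least $\theta\in[1,2]$ with $\mathbb P[2z_m>\theta]\le1-1/\theta$. By minimality, $\mathbb P[2z_m\ge\theta_m]\ge1-1/\theta_m$. Breaking ties by private coins, we obtain independent events $A_m$ with
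$$\{2z_m>\theta_m\}\subseteq A_m\subseteq\{2z_m\ge\theta_m\},\qquad\mathbb P[A_m]=1-1/\theta_m.$$
It follows that
$$\mathbb E(2z_m-\theta_m)^++\ell(\theta_m)=2\,\mathbb E[z_m\mathbf 1_{A_m}]-\ln\theta_m .$$
Here $\mathbb E[z_m\mathbf 1_{A_m}]$ is the probability that $A_m$ occurs and $k$ is matched to $m$. These events are disjoint and lie in $\bigcup_mA_m$. With $\Pi=\prod_m\theta_m^{-1}$, the left side of (2) is therefore at most
$$2(1-\Pi)+\ln\Pi\le1-\ln2<0.307.$$

To compute a plan, choose a maximum $\hat\ell$ of polynomially many rational affine functions such that $\ell-\frac1{1000M}\le\hat\ell\le\ell$ on $[1,2]$. In (2), replace $\ell$ by $\hat\ell$ and $0.308$ by $0.307$. Maximize $V$ subject also to $\sum_m y_m\le i$.

In the variables $y$, $\pi z$, $\pi b$ and $\pi\theta$, this is a linear program of polynomial size. Indeed, $\pi(2z-\theta)^+$ and $\pi\hat\ell(\theta)$ are maxima of affine functions of these variables. The solutions constructed above are feasible. Since $\sum_{m,s}\pi_m^s=M$, every feasible solution satisfies the original constraint (2). ∎

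### Proof of Lemma 4

For $s=\mathsf u$, take $c=b_m$. Its value is $\sum_k\int a^{\mathsf u}_{m,k}$, and $a^{\mathsf u}_{m,k}\le1$.

For $s=\mathsf p$, drop the indices $m,s$ and ignore plays with $\mu_k=0$. Let $\tau_k$ maximize $a_k(\tau)^2/\mathbb P[X_k>\tau]$ among levels with positive denominator. This ratio takes finitely many values. Put $p_k=\mathbb P[X_k>\tau_k]$ and $c_k=a_k(\tau_k)$, so that $c_k\le\min\{p_k,\mathbb Ez_k\}$. Then
$$\int_0^\infty a_k(\tau)^2d\tau\le\frac{c_k^2}{p_k}\int_0^\infty\mathbb P[X_k>\tau]\,d\tau=\mu_k\frac{c_k^2}{p_k}.$$

Define the request $c$ by pouring the masses $c_k$ into slots $1,2,\dots$ in decreasing order of $\mu_k$. For every $D$, the first $D$ slots hold an optimal fractional knapsack. Hence
$$\sum_{k,j}\bar w_{k,j}c_{k,j}=\mathbb E\max\Big\{\sum_k\mu_k\sigma_k:\ 0\le\sigma_k\le c_k,\ \sum_k\sigma_k\le D\Big\}.$$

Consider
$$\sigma_k=\frac{c_k}{p_k}\,\mathbb E\big[z_k\mathbf 1\{X_k>\tau_k\}\mid D\big].$$
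Independence of $X$ and $D$ gives $\sigma_k\le c_k$. The inequalities $c_k\le p_k$ and $\sum_kz_k\le D$ give $\sum_k\sigma_k\le D$. Thus $\sigma$ is feasible, and $\mathbb E\sigma_k=c_k^2/p_k$ completes the proof. ∎

### Proof of Lemma 5

We may assume that every $x_m<1$, since otherwise the left side is zero. The function $(1-\sum_m Z_m)^+$ is convex, so independent mean-preserving spreads can only increase its expectation.

First round each $Z_m$ randomly to its neighbors in $\{0,\frac12,1\}$, preserving the mean. The atom at $\frac12$ then has mass $2(x_m-h_m)$. Next spread part of this atom equally to $0$ and $1$, leaving mass $2g_m$, where
$$g_m=\big(x_m-\max\{h_m,2x_m^2\}\big)^+ .$$
The atom at zero now has mass $1-x_m-g_m>0$. The sum is below one only when all variables are zero, or when one equals $\frac12$ and the rest are zero. So the expectation is at most
$$\prod_m(1-x_m-g_m)\cdot\Big(1+\sum_m\frac{g_m}{1-x_m-g_m}\Big).$$

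We have $1+u\le\frac43e^{3u/4-1/4}$ for all $u$. It therefore suffices to prove, for each arm,
$$F(x,g):=-\ln(1-x-g)-\frac34\cdot\frac g{1-x-g}\ \ge\ \frac54x-\frac14(h-2x^2)^+ .$$
If $x\ge\frac12$, then $g=0$ and $F\ge(2\ln2)x\ge\frac54x$.

If $x<\frac12$, then $g=x-2x^2-(h-2x^2)^+$, and the claim reads
$$F(x,g)\ge x+\tfrac12x^2+\tfrac14g\qquad\text{for }0\le g\le x-2x^2 .$$
The function $F$ is concave in $g$, because
$$\partial_g^2F=(1-x-g)^{-2}-\tfrac32(1-x)(1-x-g)^{-3}<0.$$
So only the two endpoints need checking. The endpoint $g=0$ follows from the series for $-\ln(1-x)$. At the other endpoint, put $Q=1-2x+2x^2$. The difference $F(x,x-2x^2)-\frac54x$ vanishes at $x=0$, and its derivative is
$$\frac{2-4x}Q-\frac{3(1-4x+2x^2)}{4Q^2}-\frac54=\frac{x^2(1+4x-10x^2)}{2Q^2}.$$
This is nonnegative on $[0,\frac12]$. ∎

### Proof of Lemma 6

Put $w=1-1/\theta$. Checking the ranges $2Z\le1$, $1\le2Z\le\theta$ and $2Z\ge\theta$ shows that $(2Z-1)^+\le(2Z-\theta)^++2Zw$. Hence
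$$h\le H+2aw-\ell(\theta).$$

As a function of $w$, we have $\ell=\sum_{n\ge2}(1-\frac1n)w^n$. Thus $\sqrt\ell$ is a weighted Euclidean norm of the nonnegative convex functions $w^{n/2}$, and is convex in $w$. Also $d\ell/dw=\theta(\theta-1)$. The tangent at the point corresponding to any $\theta_0\in(1,2)$ gives $\sqrt\ell\ge(2w-\eta)/(2\sqrt C)$, where
$$\eta=2-\frac2{\theta_0}-\frac{4\ell(\theta_0)}{\theta_0(\theta_0-1)},\qquad C=\frac{4\ell(\theta_0)}{\theta_0^2(\theta_0-1)^2}.$$
Therefore $a(2w-\eta)\le2a\sqrt{C\ell}\le Ca^2+\ell$, and so $h\le H+\eta a+Ca^2$.

We have $H\ge0$, and $\eta>0$ for the choices of $\theta_0$ below. Consequently,
$$\pi'\big[5a-(h-2\pi'a^2)^+\big]\ge\pi'(5-\eta)a-\pi H-\pi'(C-2\pi')^+a^2.\tag{3}$$

Let $u=1-\pi$. If $u\ge0.36$, then $\pi'=\pi$. For $u\le0.36$, the inequality $\gamma(u)\le0.025(1-u)$ is equivalent to $(u-0.2)^2\ge0$, so $\pi'\ge0.975\pi$. Similarly, $\gamma(u)\le0.02(1-u)$ is equivalent to $(u-0.196)^2\ge0.006416$, which holds for $u\ge0.28$. Choose $\theta_0$ as follows.

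| Range of $\pi$ | $\theta_0$ | $\eta$ at most | $C$ at most | $\pi'/\pi$ at least |
|---|---|---|---|---|
| $[0,\,0.64]$ | 1.463 | 0.146 | 0.72 | 1 |
| $(0.64,\,0.72]$ | 1.2 | 0.04 | 1.23 | 0.98 |
| $(0.72,\,1]$ | 1.142 | 0.0215 | 1.404 | 0.975 |

In every row, $\pi'(5-\eta)\ge4.854\pi$. In the first row,
$$\pi'(C-2\pi')^+\le\pi(0.72-2\pi)^+=\tfrac{16}5\gamma(\pi).$$
In the other two rows, $C\le2\pi'$. The lemma now follows from (3). ∎

### Proof of Lemma 7

**Requests.** Write $\pi'^s_m=\pi_m^s-\gamma(1-\pi_m^s)$. Each arm draws one of four roles, independently of everything else. For each mode $s$, it makes the *own request* of that mode with probability $\pi'^s_m$, and the *blind copy* from Lemma 4 with probability $\gamma(\pi^s_m)$. These four probabilities sum to one.

The own request of mode $\mathsf u$ is $b_m$. The own request of mode $\mathsf p$ puts mass $z^{\mathsf p}_{m,k}/D_m$ on each edge from $k$ to a slot $j\le D_m$. The arm is probed only in this last role, which has probability at most $y_m$. By monotonicity of $f$, it suffices to bound the value of this smaller random set.

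Each play keeps the heaviest unit of the mass requested from it, or all the mass if the total is below one. This gives a fractional matching. Let $Z_m(k,\tau)\in[0,1]$ be the mass that arm $m$ requests from $k$ on edges of weight above $\tau$. By Observation 1,
$$\mathbb Ef(S)\ge\sum_k\int_0^\infty\mathbb E\min\Big\{1,\sum_mZ_m(k,\tau)\Big\}\,d\tau.\tag{4}$$

**One play and one level.** Fix $k$ and $\tau$, and drop them from the notation. The variables $Z_m$ are independent. Let $d_m$ be the part of $\mathbb EZ_m$ that comes from blind copies, and define
$$x=\sum_{m,s}\pi_m^sa_m^s,\qquad d=\sum_md_m,\qquad\Delta=\frac45\sum_{m,s}\gamma(\pi_m^s)(a_m^s)^2,\qquad L=\mathbb E\Big(1-\sum_mZ_m\Big)^+.$$
Since $\gamma(\pi)\le0.225\pi$, constraint (1) and Lemma 4 give $x\le1$, $d\le0.225$ and $\Delta\le0.18$.

Conditional on the own request of mode $s$, the variable $Z_m$ has mean $a_m^s$ and is at most $z^s_{m,k}$. So Lemma 6 applies to it with $H=H^s_{m,k}$. Let $h_m^s$ be the corresponding conditional mean of $(2Z_m-1)^+$. In the notation of Lemma 5,
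$$x_m=d_m+\sum_s\pi'^s_ma_m^s,\qquad h_m\le d_m+\sum_s\pi'^s_mh_m^s,\qquad x_m^2\ge\sum_s(\pi'^s_ma_m^s)^2.$$
These relations, followed by Lemma 6 and constraint (2), give
$$\begin{aligned}\sum_m\big[5x_m-(h_m-2x_m^2)^+\big]&\ge4d+\sum_{m,s}\pi'^s_m\Big[5a_m^s-\big(h_m^s-2\pi'^s_m(a_m^s)^2\big)^+\Big]\\&\ge4d+4.854x-0.308-4\Delta .\end{aligned}$$
Apply Lemma 5. Since $(1+4.854-0.308)/4=1.3865>\ln4$, we obtain
$$Le^d\le\tfrac13\,e^{1.2135(1-x)+\Delta}.\tag{5}$$
The inequality $(1-\sum_mZ_m)^+\le\prod_m(1-Z_m)$, together with $\pi'\ge0.975\pi$, also gives
$$Le^d\le e^{-0.975x}.\tag{6}$$

We claim that $Le^d\le A:=1-\frac23x+0.37\Delta$.

For $x\le\frac34$, use (6). By convexity it suffices to check $x=0$ and $x=\frac34$, and $e^{-0.73125}<\frac12$.

For $x\ge\frac34$, use (5). Its right side is convex in $(x,\Delta)$, so it suffices to check four corners:

| $(x,\Delta)$ | $(1,0)$ | $(1,0.18)$ | $(\frac34,0)$ | $(\frac34,0.18)$ |
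|---|---|---|---|---|
| Right side of (5) | $1/3$ | $<0.3991$ | $<0.452$ | $<0.541$ |
| $A$ | $1/3$ | $>0.3999$ | $0.5$ | $0.5666$ |

This proves the claim. Now $A\ge\frac13$, and by concavity $1-e^{-d}\ge0.888d$ on $[0,0.225]$. Thus $L\le Ae^{-d}\le A-0.296d$, which says
$$\mathbb E\min\Big\{1,\sum_mZ_m\Big\}\ge\frac23x+0.296\Big(d-\frac54\Delta\Big).\tag{7}$$

**Summing over plays and levels.** By definition, $\sum_k\int x(k,\tau)\,d\tau=V$. The quantity $\sum_k\int d(k,\tau)\,d\tau$ is the expected total weight requested by blind copies. By Lemma 4, it is at least
$$\sum_{m,s}\gamma(\pi_m^s)\sum_k\int a^s_{m,k}(\tau)^2\,d\tau=\frac54\sum_k\int\Delta(k,\tau)\,d\tau .$$
Substituting (7) into (4) gives $\mathbb Ef(S)\ge\frac23V$. ∎

### Proof of Theorem 2

We use the following standard form of Feige's reduction for maximum coverage [14]. Fix $\eta>0$. Given an integer $i$ and a family of subsets of $[K]$, each of size $K/i$, it is NP-hard to distinguish these two cases:

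- some $i$ of the sets partition $[K]$;
- every $i$ of the sets cover at most $(1-1/e+\eta)K$ elements.

Create one arm for each set. Its rewards are independent fair bits on the set and zero elsewhere. Add one arm whose rewards all equal $\frac12$. Let every $D_m=K$, let $I=i+1$, and let $\alpha$ vanish on $\{0,\dots,i\}$.

Plays do not compete for resources. A play contained in $j$ probed sets has expected reward
$$1-2^{-j-1}\le\tfrac12+\tfrac18j+\tfrac18\mathbf 1\{j\ge1\}.$$
In the first case, $R(S^*)\ge\frac34K$. In the second case, the numbers $j$ sum to at most $K$ whenever $|S|\le i$, so $R(S^*)\le(\frac34-\frac1{8e}+\frac\eta8)K$. The ratio of these bounds tends to $1-\frac1{6e}$ as $\eta\to0$. ∎

## C Proofs for the Online Case

### Proof of Theorem 3

**Confidence bounds.** Given the past, whether a variable is observed in a round is independent of its value in that round. Its successive observations are therefore i.i.d.

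Apply Bernstein's inequality and a union bound over at most $2MKT^2$ choices of variable, threshold and sample size. With probability at least $1-1/T$, the bound $|\hat G_v-G_v|\le\sqrt{2G_vr_v}+r_v$ holds throughout. Solving this quadratic inequality in $\sqrt{G_v}$ gives $G_v\le U_v$. Using also $\sqrt{\hat G_v}\le\sqrt{G_v}+\sqrt{r_v}$ and $1/T\le r_v$, we get
$$G_v\le U_v\le G_v+3\sqrt{G_vr_v}+8r_v.\tag{8}$$
Rounds at or after a failure of (8) contribute at most $K$ to the expected regret in total.

Fix a round $t$ and a history in which (8) has held so far. Both cap updates preserve $u_{m,k}\ge\mu_{m,k}$, so
$$0\le u_{m,k}-\mu_{m,k}\le1/T+3\sqrt{r_{m,k}}+8r_{m,k}.\tag{9}$$
Let $\mathcal E_t=\sum r_{m,k}+K\sum r_m$, where the sums run over the variables observed in round $t$. Put $B_t=3\sqrt{2K\mathcal E_t}+8\mathcal E_t+K/T$.

**Optimism.** Fix a reward and omit its indices. We claim that
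$$\int_x^1\min\{U,q\}\ge\mathbb E(X-x)^+\qquad\text{for all }x\in[0,1].$$
Let $x_0$ be the first point with $U\le q$, or $1$ if there is none. For $x\ge x_0$, the claim follows from (8). At $x=0$, it follows from (9). On $[0,x_0]$ the left side is affine and the right side is convex, which proves the claim.

The optimistic reward therefore gives at least the true expectation to every nondecreasing convex function. The value $W$ is nondecreasing and convex in each probed reward. It is also nondecreasing in the capacities and the unprobed weights. Hence the optimistic objective satisfies $\tilde f\ge f$, and
$$\mathbb E\big[(1-\alpha(|S_t|))\tilde f(S_t)\big]\ge\rho R(S^*).\tag{10}$$

Now fix $S_t$. Let $W_t$ be the value of the matching in step 3, as a function of the probed variables. Its mean under the optimistic laws is $\tilde f(S_t)$.

**Error on probed arms.** Let $\Phi(\lambda)$ be the mean of $W_t$ when the probed variables are independent with tails $G_v+\lambda(U_v-G_v)$. Then $\tilde f(S_t)\le\Phi(1)$ and $\mathbb EW_t\ge\Phi(0)-K/T$.

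Fix $\lambda\in[0,1]$, and let $\phi_v(x)$ be the mean of $W_t$ when variable $v$ is set to $x$. Write $\delta_{m,j}=\phi_m(j)-\phi_m(j-1)$. Multilinearity and summation by parts give
$$\Phi'(\lambda)=\sum_{m\in S_t}\Big(\sum_k\int_0^1(U_{m,k}-G_{m,k})\,\phi_{m,k}'\,dx+\sum_{j=2}^K(U_m(j)-G_m(j))\,\delta_{m,j}\Big).$$
All the $\phi'_{m,k}$ and $\delta_{m,j}$ lie in $[0,1]$.

Fix a rule that chooses an optimal matching without zero-weight edges. Under the interpolated law, let $p_{m,k}$ be the probability that $k$ is matched to arm $m$. Let $p'_{m,j}$ be the probability that at least $j$ plays are matched to arm $m$. Each of these two families sums to at most $K$.

The indicator that $k$ is matched to $m$ is a subgradient of the convex function $X_{m,k}\mapsto W_t$ at any positive value. So, conditional on any value of $X_{m,k}$ above $x$, this match has probability at least $\phi'_{m,k}(x)$. Thus $\phi'_{m,k}(x)G_{m,k}(x)\le p_{m,k}$.

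Similarly, fix all variables other than $D_m$. If raising $D_m$ from $j-1$ to $j$ increases $W_t$, then for every $D_m\ge j$ the optimal matching uses at least $j$ slots of arm $m$. The increase is at most one, so $\delta_{m,j}G_m(j)\le p'_{m,j}$.

By (8) and Cauchy–Schwarz,
$$\Phi'(\lambda)\le3\sum_{m\in S_t}\Big(\sum_k\sqrt{p_{m,k}r_{m,k}}+\sum_j\sqrt{p'_{m,j}r_m}\Big)+8\mathcal E_t\le3\sqrt{2K\mathcal E_t}+8\mathcal E_t .$$
Integrating over $\lambda$ yields
$$\tilde f(S_t)-\mathbb EW_t\le\mathbb EB_t.\tag{11}$$

**Error on unprobed arms.** Probed arms earn at least their weight in the matching. Condition on the probes, and consider an unprobed arm $m$ that receives a nonempty set $C$ of plays. By (8), its weight in the matching is at most
$$\mathbb E\big[\text{sum of the }\min\{D_m,|C|\}\text{ largest caps in }C\big]+|C|(3\sqrt{r_m}+8r_m).$$
Let $C'\subseteq C$ be the served plays, so $|C'|=\min\{D_m,|C|\}$. The sum inside the expectation is at most
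$$\sum_{k\in C'}u_{m,k}+\sum_{k'\in C\setminus C'}\Big(u_{m,k'}-\min_{k\in C'}u_{m,k}\Big)^+ .$$
The second term is exactly the decrease of this arm's caps in step 4. The arm's expected earnings are $\mathbb E\sum_{k\in C'}\mu_{m,k}$.

Let $J_t$ be the total decrease of all caps in step 4. Apply (9), sum over arms, and use Cauchy–Schwarz with the fact that at most $K$ plays are assigned. This gives
$$\mathbb E[W_t-\text{total earned before overhead}]\le\mathbb E[B_t+J_t].\tag{12}$$

**Summing over rounds.** By (10)–(12),
$$\mathcal R(\rho,T)\le K+\mathbb E\sum_t(2B_t+J_t).$$
Caps only decrease and stay in $[0,1]$, so $\sum_tJ_t\le MK$. Each observation increments its counter, so $\sum_t\mathcal E_t\le2MK\Lambda(2+\ln T)$. Cauchy–Schwarz now gives
$$\mathcal R(\rho,T)=O\big(K\Lambda\sqrt{MT}+MK\Lambda^2\big).$$
If $M\Lambda^2\le T$, the first term dominates. Otherwise the trivial bound $KT$ is at most $K\Lambda\sqrt{MT}$. ∎

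### Proof of Theorem 4

We apply the standard argument of [15] to each play. Take $D_m=K$ and $I=1$, so that a round with a probe earns nothing. Put $\delta=\frac18\sqrt{M/T}$. For each play, choose a good arm independently and uniformly. Rewards are Bernoulli, with mean $\frac12+\delta$ on the play's good arm and $\frac12$ elsewhere. Then $R(S^*)=K(\frac12+\delta)$.

Fix a play $k$ and the good arms of the other plays. Let $\mathbb E_m$ refer to the instance in which $m$ is good for $k$, and $\mathbb E_0$ to the instance in which no arm is. Let $T_m$ count the rounds without a probe in which $k$ is sent to $m$. Let $N_m$ count the observations of $X_{m,k}$. Then $\sum_mT_m\le T$ and $\sum_mN_m\le2T$.

Each observation of $X_{m,k}$ contributes at most $4\delta^2$ to the Kullback–Leibler divergence between the two instances. By Pinsker's inequality,
$$\mathbb E_mT_m\le\mathbb E_0T_m+T\sqrt{2\delta^2\,\mathbb E_0N_m}.$$
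The average of the right side over $m$ is at most $T/M+2\delta T\sqrt{T/M}\le\frac34T$. Each play therefore contributes at least $\delta T/4=\sqrt{MT}/32$ to the regret averaged over the choice of good arms. Summing over plays shows that some instance has regret at least $K\sqrt{MT}/32$. ∎
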